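\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[From memorization to optimal generalization]{From Memorization to Optimal Generalization in Diffusion Models through a Divergence Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion model that minimizes its empirical denoising loss exactly can only reproduce its training set. Statistical guarantees usually avoid this outcome by tying a network size, a bandwidth, or a stopping time to the number $N$ of samples.

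We show that one additional term in the loss, independent of $N$, makes these devices unnecessary. Building on a suggestion of Liu and Zuazua, we penalize the amount by which the training average of the negative part of the divergence exceeds a budget $\kappa(t)$. We then minimize over all vector fields and generate down to $t=0$. The minimizer solves a two-obstacle problem, and the averaged penalty forces a pointwise improvement of the Li--Yau inequality. For budgets $\kappa(t)=o(1/t)$, this gives a zero--one law. Almost every generated sample is a training point if $\int_0\kappa=\infty$, and the generated law has a bounded density otherwise.

Our main result concerns $\kappa(t)=Lt^{\beta/2-1}$ with $0<\beta\le2$. The generated law then converges to the population in total variation at the minimax rate $N^{-\beta/(2\beta+d)}$, with no logarithmic loss, in every dimension, for deterministic and stochastic generation alike. For $\beta<2$, this holds on balls of the Besov space $B^\beta_{1,\infty}$ under a polynomial moment bound. The population density may therefore vanish, jump, or be unbounded.
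\end{abstract}
\maketitle

\section{Introduction}

A generative model is trained on finitely many examples and is expected to produce new ones from the same population. Score-based diffusion models \cite{ho,song} add Gaussian noise to the examples, fit a vector field to the score of the noised data, and follow that field from noise back to data. The procedure contains a well-known paradox. If the fit is carried out exactly, over all vector fields, the model returns the training examples and nothing else \cite{pid,baptista,LZ}.

Statistical theory resolves the paradox by limiting the size of a network, by smoothing or truncating the empirical score, or by stopping the generation early \cite{oko,zhang,dou,cai}. In each case the regularization is calibrated against the sample size, like the bandwidth of a kernel estimator.

Liu and Zuazua \cite{LZ} proposed a different mechanism. They showed that the growth of the generated density is governed by the negative part of the divergence of the score, which the Li--Yau inequality \cite{liyau} bounds by $d/(2t)$. They therefore suggested penalizing the divergence during training. They left open how the penalty should be designed, what the penalized model generates, and how its output compares with the population.

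There are two reasons to doubt that such a penalty can suffice. It does not see divergence-free fields, so it leaves the class of competitors without any compactness. It is also an average over the noised training data. At small times, that measure is exponentially small on almost all of the region where a model that does not memorize must place its samples. We prove that a one-sided divergence penalty nevertheless turns complete memorization into statistically optimal generation.

\subsection{Formulation of the penalized model}
We use the heat-flow normalization of \cite{LZ}. Throughout, $a_\pm=\max\{\pm a,0\}$, integrals without a domain are over $\R^d$, and $G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$.

\medskip
\noindent\textit{Forward process and training loss.}
Given distinct training points $y_1,\dots,y_N\in\R^d$, set
\[
 u_0=\frac1N\sum_{i=1}^N\delta_{y_i},\qquad u(t)=G_t*u_0,\qquad s=\nabla\log u .
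\]
At a fixed time, $\langle\cdot,\cdot\rangle_u$ and $\|\cdot\|_u$ denote the scalar product and norm of $L^2(u(t)\,dx)$. The \emph{mean compression} of a locally Lipschitz field $c:\R^d\to\R^d$ is
\[
 D_t(c)=\int(\dv c)_-\,u(x,t)\,dx .
\]
A \emph{budget} is a continuous function $\kappa:(0,\infty)\to(0,\infty)$. At each time we minimize
\begin{equation}\label{eq:loss}
 J_t(c)=\frac1N\sum_{i=1}^N\int\Big|c(x)-\frac{y_i-x}{2t}\Big|^2G_t(x-y_i)\,dx
 +2\big(D_t(c)-\kappa(t)\big)_+
\end{equation}
over all locally Lipschitz fields. The first term is the usual denoising loss, which equals $\|c-s\|_u^2$ up to a constant \cite{vincent}. The quantity $D_t(c)$ is an average over the same noised samples. We denote the minimizer by $b(\cdot,t)$ and call it the \emph{penalized score}.

\medskip
\noindent\textit{Backward generative process.}
Fix $\epsilon\ge0$, a horizon $T>0$, and a bounded probability density $v_T$. Samples are generated by
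\begin{equation}\label{eq:sde}
 dX_t=-(1+\epsilon)\,b(X_t,t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad X_T\sim v_T,
\end{equation}
where $t$ decreases from $T$ to $0$ and $W$ is a Brownian motion in reversed time. The choice $\epsilon=0$ is the probability flow ODE, and $\epsilon=1$ is the usual reverse SDE. The law $v(t)$ of $X_t$ solves
\begin{equation}\label{eq:FP}
 \mathcal Pv:=\partial_tv+\epsilon\Delta v-(1+\epsilon)\dv(bv)=0 .
\end{equation}
We write $v_0^*$ for the law of $X_0=\lim_{t\to0^+}X_t$.

\subsection{Main results}
The analysis has three parts.

\begin{itemize}
\setlength{\itemsep}{0.6em}
\item \textbf{Structure of the penalized score (Theorems~\ref{thm:exist} and~\ref{thm:LY}).}
The minimizer is $b=\nabla w/u$, where $w$ solves an elliptic problem between two obstacles $\theta u$ and $u$. Although the penalty controls only an average, at small times
\[
 \dv b(x,t)\ge-4\kappa(t)-1\qquad\text{for almost every }x\in\R^d .
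\]

\item \textbf{A zero--one law for memorization (Theorem~\ref{thm:dichotomy}).}
Suppose that $t\kappa(t)\to0$ as $t\to0^+$. For every training set and every $\epsilon\ge0$,
\[
 \mathbb P\big(X_0\in\{y_1,\dots,y_N\}\big)=
 \begin{cases}1,&\int_0^T\kappa=\infty,\\[0.3ex] 0,&\int_0^T\kappa<\infty.\end{cases}
\]

\item \textbf{Generalization at the minimax rate (Theorem~\ref{thm:main}).}
Let $\kappa(t)=Lt^{\beta/2-1}$ with $0<\beta\le2$. Draw the training points independently from a density $p$ with a finite moment of order $6d$, whose own score respects the budget. Then, for $T\ge1$ and every $\epsilon\ge0$,
\[
 \E\|v_0^*-p\|_{L^1}\le\|v_T-G_T*p\|_{L^1}+CN^{-\beta/(2\beta+d)} .
\]
This rate is optimal among all estimators. For $\beta<2$, the budget condition holds on any ball of $B^\beta_{1,\infty}$ once $L$ is large enough.
\end{itemize}

\subsection{Related work and our contribution}\mbox{}

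\medskip
\noindent\textit{Memorization and regularization.}
Convergence to the training set under the empirical score is studied in \cite{pid,baptista,LZ}. Our small-time analysis uses the Voronoi cores of \cite{LZ}, which follow the geometric approach of \cite{baptista}. The need for regularization in overparameterized models is examined in \cite{farghly}. Tikhonov regularization rescales the empirical score \cite[Sect.~5.1]{baptista}. Score smoothing \cite{chen} and large learning rates \cite{wu} counteract memorization in model problems. Penalties on derivatives of the score go back to \cite{kingma} and are compared numerically in \cite{niemann}.

The closest proposal is the penalty $\lambda\int(\dv c)^2u$ of \cite[Sect.~4.3]{LZ}, which is stated there without an analysis of its minimizer. We retain only the negative part of the divergence and charge only its excess over a budget. The true score then remains the minimizer of the population loss; see Remark~\ref{rem:tuning}.

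\medskip
\noindent\textit{Minimax theory.}
Oko, Akiyama, and Suzuki \cite{oko} obtain nearly minimax rates for densities bounded below on a cube, with networks sized according to $N$. For sub-Gaussian densities of smoothness $\beta\le2$, the rate $N^{-\beta/(2\beta+d)}$ is attained up to logarithms by the SDE in \cite{zhang} and by the ODE in \cite{cai}. Both use thresholded kernel scores and a smoothing scale chosen as a function of $N$; see also \cite{analytic} for networks. Dou, Kotekal, Xu, and Zhou \cite{dou} remove the logarithms and the early stopping for the SDE. They treat H\"older densities bounded below on a cube, and use a kernel estimator with a tuned bandwidth at low noise.

Theorem~\ref{thm:main} has no logarithm, no early stopping, and no lower bound on the density. It covers every $\epsilon\ge0$ and allows polynomial tails. Its main novelty is the estimator, which is the unrestricted minimizer of a loss with no parameter depending on $N$. On the other hand, \cite{oko,dou} allow $\beta>2$ and \cite{cai} includes time discretization, neither of which is treated here.

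\medskip
\noindent\textit{Analytical tools.}
In one dimension, the duality between an $L^1$ penalty on a derivative and a two-obstacle problem is the taut-string principle \cite{mammen,davies}. The regularity argument for obstacle problems is classical \cite{caffarelli}. The logarithmic test function in Section~\ref{sec:proof-main} goes back to Moser \cite{moser}, and Appendix~\ref{app:besov} adapts Glaeser's inequality \cite{glaeser}. The new ingredients are estimates for the minimizer in regions that the loss barely sees: Theorem~\ref{thm:LY}, Proposition~\ref{prop:transfer}, and inequality~\eqref{eq:log}.

\subsection{Organization}
Section~\ref{sec:wellposed} describes the penalized score and the stability of \eqref{eq:FP}. Section~\ref{sec:small} states the zero--one law, and Section~\ref{sec:general} the statistical results. Their proofs occupy Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists open questions. Three auxiliary estimates are proved in the appendices.

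\section{Well-posedness and stability of the penalized model}\label{sec:wellposed}

In this section and the next, the training set is fixed and arbitrary.

\subsection{Existence and uniqueness}

\begin{thm}[The penalized score]\label{thm:exist}
Let $\kappa$ be a budget, and suppose that $|y_i|\le R$ for all $i$.
\begin{enumerate}
\item[\emph{(i)}] For each $t>0$, the loss $J_t$ has a unique minimizer $b(\cdot,t)$ among locally Lipschitz fields, and $D_t(b)=\min\{D_t(s),\kappa(t)\}$.
\item[\emph{(ii)}] There are $\theta=\theta(t)\in(0,1]$ and $w=w(\cdot,t)\in C^{1,1}_{\rm loc}(\R^d)$ such that
\begin{equation}\label{eq:obstacle}
 b=\frac{\nabla w}{u},\qquad \theta u\le w\le u,\qquad
 \begin{cases}
 \dv b\ge0&\text{a.e. on }\{w>\theta u\},\\
 \dv b\le0&\text{a.e. on }\{w<u\}.
 \end{cases}
\end{equation}
\item[\emph{(iii)}] The field $b$ and the number $\theta$ depend continuously on $x$, $t$, and the data. The field is locally Lipschitz in $x$, locally uniformly in $t$. With $q=w/u\in(0,1]$,
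\begin{equation}\label{eq:growth}
 \Big|b(x,t)+q(x,t)\frac{x}{2t}\Big|\le C_d\frac{R+\sqrt t}{t}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-exist}.
\end{proof}

In particular, \eqref{eq:sde} has a unique strong solution on $(0,T]$.

\subsection{An improved Li--Yau inequality and $L^1$ stability}
Let $\rho(x)=\min_i|x-y_i|$, and let $\Pi(x)$ be a training point attaining this minimum. Fix $\Lambda\ge2$ such that
\begin{equation}\label{eq:Lambda}
 N\le\Lambda,\qquad |y_i|\le\Lambda,\qquad |y_i-y_j|\ge\Lambda^{-1}\quad(i\ne j).
\end{equation}

\begin{thm}[Pointwise bounds from an averaged penalty]\label{thm:LY}
Set $k(t)=\theta(t)\,d/(2t)$.
\begin{enumerate}
\item[\emph{(i)}] For every $t>0$, one has $\dv b(\cdot,t)\ge-k(t)$ almost everywhere, and $\min\{\kappa(t),d/(2t)\}\le k(t)\le d/(2t)$.
\item[\emph{(ii)}] There is $c_d>0$ such that, for $t\le c_d\Lambda^{-4}$, one has $k(t)\le4\kappa(t)+1$ and
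\begin{equation}\label{eq:voronoi}
 \int_{B_R}\Big|b(x,t)+\frac{k(t)}d\big(x-\Pi(x)\big)\Big|\,dx\le C_d\,R^{d+3}\,t^{-1/2},\qquad R\ge\Lambda .
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-LY}.
\end{proof}

We shall also use the following standard estimates for \eqref{eq:FP}.

\begin{prop}[Stability]\label{prop:stability}
For $0<t\le T$, the law $v(t)$ has a density, and
\begin{equation}\label{eq:Linfty}
 \|v(t)\|_{L^\infty}\le\exp\Big((1+\epsilon)\int_t^Tk\Big)\|v_T\|_{L^\infty}.
\end{equation}
Let $0<t_1<t_2\le T$, and let $g\in C([t_1,t_2];L^1)$ be locally bounded together with $\partial_tg$, $\nabla g$, and $\nabla^2g$. Then
\begin{equation}\label{eq:L1}
 \|v(t_1)-g(t_1)\|_{L^1}\le\|v(t_2)-g(t_2)\|_{L^1}+\int_{t_1}^{t_2}\|\mathcal Pg\|_{L^1}\,dt .
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:stability}.
\end{proof}

\section{Small-time asymptotics and memorization}\label{sec:small}

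By the Li--Yau inequality, $D_t(s)\le d/(2t)$. The penalty is therefore inactive whenever $\kappa(t)\ge d/(2t)$. We now consider budgets that are much smaller than this bound near $t=0$.

\begin{thm}[Zero--one law]\label{thm:dichotomy}
Let $\epsilon\ge0$, and assume that $t\kappa(t)\to0$ as $t\to0^+$. Then $X_0=\lim_{t\to0^+}X_t$ exists almost surely.
\begin{enumerate}
\item[\emph{(i)}] If $\int_0^T\kappa=\infty$, then $X_0\in\{y_1,\dots,y_N\}$ almost surely.
\item[\emph{(ii)}] If $\int_0^T\kappa<\infty$, then the law $v_0^*$ of $X_0$ has a bounded density.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-dichotomy}.
\end{proof}

\begin{rem}[Examples]
For $N=1$ and $\kappa\le d/(2t)$, the penalized score is $b=-\kappa(t)(x-y_1)/d$, and the criterion can be read off directly. The theorem says that the criterion is the same for all data and all noise levels. For instance, if $\kappa(t)=t^{-1}(\log(e+1/t))^{-a}$ with $a>0$, the model copies its training set exactly when $a\le1$. Improving the Li--Yau bound by an unbounded factor is thus not enough to prevent memorization.
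\end{rem}

\section{Learning the population law}\label{sec:general}

From now on, $y_1,\dots,y_N$ are independent samples from a density $p$. We write $p_t=G_t*p$ and $\bar s=\nabla\log p_t$ for its heat flow and its score. The Fisher information of $f\ge0$ is $I(f)=\int_{\{f>0\}}|\nabla f|^2/f$.

\subsection{Populations that respect a budget}
For $0<\beta\le2$, let $\mathcal F(\beta,L,M)$ be the set of probability densities such that $\int|x|^{6d}p\le M$ and
\begin{equation}\label{eq:class}
 \int(\dv\bar s)_-\,p_t\,dx\le Lt^{\beta/2-1}\qquad\text{for all }t>0 .
\end{equation}
This condition follows from ordinary smoothness in $L^1$.

\begin{prop}\label{prop:besov}
Let $p$ be a probability density.
\begin{enumerate}
\item[\emph{(i)}] Suppose that $0<\beta<2$ and $\|p(\cdot+h)-2p+p(\cdot-h)\|_{L^1}\le A|h|^\beta$ for all $h\in\R^d$. Then \eqref{eq:class} holds with $L=C_{d,\beta}A$.
\item[\emph{(ii)}] If $\Delta p\in L^1$ and $I(p)<\infty$, then \eqref{eq:class} holds with $\beta=2$ and $L=\|\Delta p\|_{L^1}+I(p)$.
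\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:besov}.
\end{proof}

The hypothesis of (i) defines the Besov space $B^\beta_{1,\infty}$. It holds for every compactly supported $C^\beta$ density. With $\beta=1$, it holds for every density of bounded variation, such as the uniform law on a set of finite perimeter.

\subsection{Convergence at the minimax rate}

\begin{thm}[Optimal generalization]\label{thm:main}
Let $0<\beta\le2$, $L\ge d/2$, $M>0$, and $\epsilon\ge0$. Train with the budget $\kappa(t)=Lt^{\beta/2-1}$. There is $C=C(d,\beta,L,M,\epsilon)$ such that
\begin{equation}\label{eq:main}
 \E\|v_0^*-p\|_{L^1}\le\|v_T-p_T\|_{L^1}+CN^{-\frac{\beta}{2\beta+d}}
\end{equation}
for all $p\in\mathcal F(\beta,L,M)$, all $N\ge1$, all $T\ge1$, and every bounded probability density $v_T$. The expectation is over the training set.
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-main}.
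\end{proof}

For $v_T=G_T$, the first term in \eqref{eq:main} is at most $T^{-1/2}\int|x|p$. It is negligible for every $T\ge N$, and a larger horizon has no statistical cost.

\begin{rem}[Sharpness]
If $L$ and $M$ are large enough in terms of $d$ and $\beta$, then $\mathcal F(\beta,L,M)$ contains $G_1+f$ for all mean-zero $f$ supported in the unit cube with small $C^\beta$ norm. On this family, every estimator has worst-case $L^1$ risk at least $cN^{-\beta/(2\beta+d)}$; see \cite{yangbarron}. The rate in \eqref{eq:main} is therefore optimal.
\end{rem}

\begin{rem}[Why no tuning is needed]\label{rem:tuning}
Stopping the unpenalized model at time $\tau$ gives a kernel estimator, which attains the same rate for $\tau\asymp N^{-2/(2\beta+d)}$. For fixed $\tau$, however, it is biased. The quadratic penalty of \cite{LZ} is also biased for fixed $\lambda$: when $p=G_a$, its population minimizer is $-x/(2t+2a+\lambda d)$. Under \eqref{eq:class}, the population version of \eqref{eq:loss} is minimized by $\bar s$ itself. The scale $N^{-2/(2\beta+d)}$ appears only in the proof.
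\end{rem}

\begin{rem}[No uniform convergence]
Let $d\ge2$. Any divergence-free field has $D_t(c)=0$. Large multiples of such a field, supported where $u(t)<p_t$, make the gap between population and training loss arbitrarily large. Theorem~\ref{thm:main} thus does not come from a uniform law of large numbers over the fields that respect the budget.
\end{rem}

The following estimate takes the place of uniform convergence. It shows that the minimizer nearly respects the budget on unseen data, with no assumption on the population.

\begin{prop}[Compression on unseen data]\label{prop:transfer}
For every density $p$, every budget $\kappa$, every $t>0$, and all $N\ge N_0(d)$,
\[
 \E\int(\dv b)_-\,p_t\,dx\le C_d(\log N)^{2d+4}\,\kappa(t)+C_d\frac{\log N}{Nt}.
\]
\end{prop}
\begin{proof}
See Section~\ref{sec:proof-transfer}.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

Let $\pi_i=G_t(x-y_i)/(Nu)$ and $m=\sum_i\pi_iy_i$. If $|y_i|\le R$ for all $i$, differentiating $u$ gives, as in \cite[Sect.~5.1]{LZ},
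\begin{equation}\label{eq:score}
 s=\frac{m-x}{2t},\qquad
 0\le\dv s+\frac d{2t}=\frac1{4t^2}\sum_i\pi_i|y_i-m|^2\le\frac{R^2}{4t^2}.
\end{equation}
We use the interior elliptic estimates and maximum principles of \cite{GT} without further reference.

\subsection{Proof of Theorem~\ref{thm:exist}}\label{sec:proof-exist}
We first solve \eqref{eq:obstacle} for given $t>0$ and $\theta\in(0,1]$, and choose $\theta$ at the end. A \emph{solution} means a function $w\in W^{2,2d}_{\rm loc}$ satisfying \eqref{eq:obstacle}.

\medskip
\noindent\textbf{Step 1 (The two-obstacle problem).}
Second derivatives of a Sobolev function vanish almost everywhere on its zero set. Hence every solution satisfies, with $q=w/u$,
\begin{equation}\label{eq:contact}
 b=\nabla q+qs,\qquad \dv b=q\,(\dv s)\,\mathbf 1_{\{q=\theta\}\cup\{q=1\}}\quad\text{a.e.}
\end{equation}
For $\theta=1$, take $w=u$. For $\theta<1$, minimize $\int_{B_n}|\nabla w|^2/u$ among $w\in u+H^1_0(B_n)$ with $\theta u\le w\le u$. The coefficients and obstacles are smooth, so the minimizer lies in $W^{2,2d}_{\rm loc}(B_n)$ \cite[Ch.~4]{troianiello}. One-sided variations give the sign conditions in $B_n$. By \eqref{eq:contact}, these minimizers are bounded in $W^{2,2d}$ on each fixed ball. A subsequence converges in $C^1_{\rm loc}$ as $n\to\infty$. The sign conditions concern open sets and pass to the limit.

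\medskip
\noindent\textbf{Step 2 (Regularity and growth).}
Let $w$ be any solution, and put $\mathcal L=\Delta-s\cdot\nabla$, so that $\mathcal Lw=u\dv b$. Let $f$ be either $u-w$ or $w-\theta u$. Then $f\ge0$ and $\mathcal Lf$ is locally bounded. Harnack's inequality gives $f\le Cr^2$ within distance $2r\le2$ of a zero of $f$.

Let $x$ lie outside the contact set $\{q=\theta\}\cup\{q=1\}$, and let $r$ be the smaller of $1$ and its distance to that set. In $B_r(x)$ we have $\mathcal Lw=0$, so $\mathcal Lf$ is a multiple of the smooth function $\mathcal Lu$. Moreover, $f\le Cr^2$ there for one of the two choices of $f$. Schauder's estimate gives $|\nabla^2f(x)|\le C$. Thus $w\in C^{1,1}_{\rm loc}$, with bounds that are uniform in $\theta$ and locally uniform in $t$ and the data.

For the growth bound, set $a=t/(R+\sqrt t)$. By \eqref{eq:score} and \eqref{eq:contact},
\begin{equation}\label{eq:q}
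 \Delta q+s\cdot\nabla q=F,\qquad |F|\le|\dv s|\le C_da^{-2}.
\end{equation}
Fix $x_0$, and let $\tilde q(y,r)=q(y+e^{r/(2t)}x_0)$. Then
\[
 \partial_r\tilde q-\Delta\tilde q=\frac{m-y}{2t}\cdot\nabla\tilde q-F,
\]
with $m$ and $F$ evaluated at $y+e^{r/(2t)}x_0$. On $B_a\times(-a^2,0]$, the drift is at most $1/a$ and $0\le\tilde q\le1$. The interior parabolic gradient estimate gives $|\nabla q(x_0)|\le C_d/a$. Since $b=\nabla q+q(m-x)/(2t)$, this proves \eqref{eq:growth}.

\medskip
\noindent\textbf{Step 3 (Variational inequality).}
The field $b$ grows at most linearly and $u$ has Gaussian decay, so we may integrate by parts. The sign conditions and \eqref{eq:contact} give $D_t(b)\le\theta D_t(s)$ and
\begin{align}
 \|b\|_u^2&=-\int w\dv b\le\theta D_t(b),\label{eq:energy}\\
 \langle b,s-b\rangle_u&=-\int(u-w)\dv b=(1-\theta)D_t(b).\label{eq:slack}
\end{align}
Let $c$ be locally Lipschitz with $\|c\|_u$ and $D_t(c)$ finite. We have $u(s-b)=\nabla(u-w)$ and $0\le u-w\le(1-\theta)u$. Integrating by parts with a cutoff $\chi(x/n)$, $0\le\chi\le1$, and letting $n\to\infty$ gives $\langle c,s-b\rangle_u\le(1-\theta)D_t(c)$. Therefore
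\begin{equation}\label{eq:VI}
 \|c-s\|_u^2\ge\|b-s\|_u^2+\|c-b\|_u^2-2(1-\theta)\big(D_t(c)-D_t(b)\big).
\end{equation}
Adding this inequality for two solutions shows that they give the same field, which we denote by $b^\theta$. By this uniqueness and the bounds of Step~2, $b^\theta$ depends continuously on $(\theta,t)$ and on the data, locally uniformly in $x$.

\medskip
\noindent\textbf{Step 4 (Choice of $\theta$).}
We look for $\theta$ such that $b=b^\theta$ satisfies
\begin{equation}\label{eq:KKT}
 D_t(b)\le\kappa(t),\qquad\langle b,s-b\rangle_u=(1-\theta)\kappa(t).
\end{equation}
These conditions, with \eqref{eq:slack} and \eqref{eq:VI}, imply $J_t(c)\ge J_t(b)+\|c-b\|_u^2$. Then $b$ is the unique minimizer.

The quantity $D_t(c)$ is the supremum of $\int c\cdot\nabla(\phi u)$ over $\phi\in C^1_c$ with $0\le\phi\le1$. It is therefore lower semicontinuous in $t$, in the data, and under locally uniform convergence of $c$. If $D_t(s)\le\kappa(t)$, take $\theta=1$. Otherwise, $D_t(b^\theta)$ is continuous in $\theta\in(0,1)$ by \eqref{eq:slack}. It tends to zero as $\theta\to0$, and its lower limit as $\theta\to1$ is at least $D_t(s)$. Some $\theta$ therefore gives $D_t(b^\theta)=\kappa(t)$. This proves (i) and (ii).

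Finally, $D_t(b)\le\theta d/(2t)$ gives
\begin{equation}\label{eq:theta}
 \theta\ge\min\{1,\,2t\kappa(t)/d\}.
\end{equation}
Conditions \eqref{eq:KKT} pass to the limit along convergent sequences of times, data, and values of $\theta$. They determine $b$, and then $\theta$. Both are therefore continuous.\qed

\subsection{Proof of Theorem~\ref{thm:LY}}\label{sec:proof-LY}
Almost everywhere on $\{\dv b<0\}$, we have $q=\theta$ and $\dv b=\theta\dv s\ge-k$. With \eqref{eq:theta}, this proves (i).

For (ii), let $t\le c_d\Lambda^{-4}$ and $\gamma=\sqrt t$. The letter $\nu$ denotes a quantity $Ce^{-c/\sqrt t}$, where $c,C>0$ depend only on $d$ and may change from line to line. It absorbs powers of $\Lambda$ and $1/t$, and $\nu\le1$ if $c_d$ is small. Define
\[
 \psi_{ij}(x)=|x-y_j|^2-|x-y_i|^2,\qquad
 \Omega_i(\gamma)=\{x:\psi_{ij}(x)>\gamma\text{ for all }j\ne i\}.
\]

\medskip
\noindent\textbf{Step 1 (A barrier in the Voronoi core).}
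Fix $i$, and put $s_i=(y_i-x)/(2t)$. On $\Omega=\Omega_i(\gamma/4)$, we have $\pi_j\le e^{-\psi_{ij}/(4t)}\le\nu$ for $j\ne i$. By \eqref{eq:score},
\[
 |s-s_i|\le\nu,\qquad 0\le\dv s+\frac d{2t}\le\nu\qquad\text{on }\Omega .
\]
Let $z=q-\theta\in[0,1]$ and $\mathcal M=\Delta+s\cdot\nabla-d/(2t)$. Using (i), we obtain
\[
 \mathcal Mz=\dv b+k-q\Big(\dv s+\frac d{2t}\Big)\ge-\nu\qquad\text{on }\Omega .
\]
For $j\ne i$, set $h_j=\exp(-(\psi_{ij}-\gamma/4)/(16t))$, which is at most $1$ on $\Omega$. Since $\psi_{ij}=|y_j-y_i|^2-2(x-y_i)\cdot(y_j-y_i)$,
\[
 \Delta h_j+s_i\cdot\nabla h_j=\frac{2\psi_{ij}-|y_j-y_i|^2}{64t^2}\,h_j .
\]
The right-hand side is positive only if $\psi_{ij}>|y_j-y_i|^2/2\ge\gamma/2$. In that case $h_j\le e^{-\psi_{ij}/(32t)}$, and the right-hand side is at most $\nu$. Hence $\mathcal Mh_j\le\nu$ on $\Omega$.

For a suitable $\nu$, the bounded function $Z=z-\sum_{j\ne i}h_j-\nu$ therefore satisfies $\mathcal MZ\ge0$ in $\Omega$ and $Z\le0$ on $\partial\Omega$. The function $\phi=|x-y_i|^2+A$ satisfies $\mathcal M\phi\le0$ in $\Omega$ for large $A$. Applying the maximum principle to $Z-\phi/n$ and letting $n\to\infty$ gives $Z\le0$. Thus $0\le z\le\nu$ on $\Omega_i(\gamma/2)$.

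\medskip
\noindent\textbf{Step 2 (The field in the core).}
Let $x\in\Omega_i(\gamma)$. With $\nu$ as in the last bound, put $r=\sqrt\nu\,t/(8|x|+16\Lambda)$. Since $|\nabla\psi_{ij}|\le4\Lambda$, the ball $B_r(x)$ lies in $\Omega_i(\gamma/2)$. On this ball $|s|\le1/r$, and $|\Delta z+s\cdot\nabla z|\le C/t$ by \eqref{eq:q}. The interior gradient estimate gives $|\nabla z(x)|\le C(\nu/r+r/t)$. As $b=\nabla z+zs+\theta s$, we conclude that
\begin{equation}\label{eq:core}
 |b-\theta s_i|\le(1+|x|)\,\nu\qquad\text{on }\Omega_i(\gamma).
\end{equation}
On this set, $\theta s_i=-k(x-\Pi(x))/d$. The cores thus contribute at most $CR^{d+1}$ to \eqref{eq:voronoi}. The remaining points lie in the slabs $\{0\le\psi_{ij}\le\gamma\}$, whose union meets $B_R$ in a set of volume at most $C\Lambda^3R^{d-1}\sqrt t$. There the integrand is at most $CR/t$, by \eqref{eq:growth}. This proves \eqref{eq:voronoi}.

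\medskip
\noindent\textbf{Step 3 (The bound on $k$).}
Choose $A_d$ such that $\int_{|x|<A_d\sqrt t}|x|^2G_t\,dx\ge td$. For small $c_d$, the ball $B_{A_d\sqrt t}(y_i)$ lies in $\Omega_i(\gamma)$. By \eqref{eq:energy} and \eqref{eq:core},
\[
 \theta\kappa\ge\|b\|_u^2\ge\frac{\theta^2d}{8t}-\nu=\frac{\theta k}4-\nu .
\]
If $k>1$, then $\theta>2t/d$, and $4\nu/\theta\le1$ for small $c_d$. In all cases, $k\le4\kappa+1$.\qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}\label{sec:proof-dichotomy}
By Theorem~\ref{thm:LY}, $\kappa\le k\le4\kappa+1$ for small $t$. In particular $tk(t)\to0$, and \eqref{eq:Linfty} gives $\|v(t)\|_{L^\infty}\le Ct^{-1/4}$. Constants in this proof may depend on the training set. We use the increasing time $r=T-t$ and write $Y_r=X_t$, so that
\[
 dY_r=(1+\epsilon)\,b(Y_r,t)\,dr+\sqrt{2\epsilon}\,dB_r
\]
for a Brownian motion $B$. Put $\ell(t)=1+\log(T/t)$.

\medskip
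\noindent\textbf{Step 1 (Confinement).}
By \eqref{eq:growth}, the absolutely continuous path $Z=Y-\sqrt{2\epsilon}B$ satisfies $\frac{d}{dr}|Z_r|\le C(1+|B_r|)/t$. Hence $\sup_t|X_t|/\ell(t)<\infty$ almost surely.

\medskip
\noindent\textbf{Step 2 (The error is integrable along trajectories).}
Let $e=b+k(x-\Pi(x))/d$. By \eqref{eq:voronoi} with $R=\Lambda\ell(t)^2$, for small $t_0$,
\[
 \E\int_0^{t_0}\ell(t)\,|e(X_t,t)|\,\mathbf 1_{\{|X_t|\le\Lambda\ell(t)^2\}}\,dt
 \le C\int_0^{t_0}\ell(t)^{2d+7}\,t^{-3/4}\,dt<\infty .
\]
By Step~1, the indicator equals one for all small $t$. Thus $\int_0^T\ell(t)|e(X_t,t)|\,dt<\infty$ almost surely.

\medskip
\noindent\textbf{Step 3 (Distance to the training set).}
The function $\rho^2-|x|^2$ is concave, so $\Delta\rho^2\le2d$ in distributions. Off the Voronoi faces, $\nabla\rho^2=2(x-\Pi(x))$. The process spends zero time on these faces, since its marginals have densities. Apply It\^o's formula to mollifications of $\rho^2$ and pass to the limit. This shows that
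\[
 \rho(Y_r)^2+\frac{2(1+\epsilon)}d\int_0^rk(T-r')\,\rho(Y_{r'})^2\,dr'-A_r
\]
is nonincreasing on $[0,T)$, where
\[
 A_r=2d\epsilon r+2\int_0^r\big(Y_{r'}-\Pi(Y_{r'})\big)\cdot\big((1+\epsilon)\,e\,dr'+\sqrt{2\epsilon}\,dB_{r'}\big).
\]
As $r\to T$, the drift part of $A_r$ converges by Steps~1 and~2. The martingale part converges because $\int_0^T\ell^2<\infty$. Consequently, almost surely, $\rho(X_t)$ has a finite limit and $\int_0^Tk(t)\rho(X_t)^2\,dt<\infty$.

If $\int_0^T\kappa=\infty$, that limit is zero. Since the path is continuous and the training set is finite, $X_t$ converges to a training point. If $\int_0^T\kappa<\infty$, then $|b|\le k\rho/d+|e|$ is integrable along the path, so $X_t$ converges. The bound \eqref{eq:Linfty} is then uniform in $t$ and passes to the limiting law.\qed

\subsection{Proof of Proposition~\ref{prop:transfer}}\label{sec:proof-transfer}
Constants in this proof depend only on $d$. Let $\ell=(\log N)^2$, and tile $\R^d$ by cubes of side $h=\ell\sqrt t$. For a tile $Q$, let $jQ$ be the concentric cube of side $jh$. Define
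\[
 \mathcal E(Q)=\int_{5Q}\Big(\frac{|\nabla w|^2}{w}+(\dv b)_-\,u\Big)dx .
\]
We have $|\nabla w|^2/w\le|b|^2u/\theta$. By \eqref{eq:energy} and bounded overlap,
\begin{equation}\label{eq:sumE}
 \sum_Q\mathcal E(Q)\le C\kappa(t).
\end{equation}

\medskip
\noindent\textbf{Step 1 (Compression near training points).}
Let $a_Q$ be the square root of the average of $w$ on $5Q$. It differs from the average of $\sqrt w$ by at most the standard deviation of $\sqrt w$. Poincar\'e's inequality and the bound $w\ge\theta u$ give, respectively,
\begin{equation}\label{eq:poincare}
 \int_{5Q}(\sqrt w-a_Q)^2\le Ch^2\mathcal E(Q),\qquad h^da_Q^2\ge c\,\theta\,u_0(Q).
\end{equation}
Almost everywhere on $\{\dv b<0\}$, we have $w=\theta u$, and hence $a_Q^2\le2\theta u+2(\sqrt w-a_Q)^2$. Multiply by $(\dv b)_-$, integrate over $5Q$, and use $(\dv b)_-\le\theta d/(2t)$ in the last term. After applying \eqref{eq:poincare}, the factor $\theta$ cancels:
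\begin{equation}\label{eq:dense}
 u_0(Q)\int_{5Q}(\dv b)_-\le Ch^d\ell^2\,\mathcal E(Q).
\end{equation}

\medskip
\noindent\textbf{Step 2 (Sparse regions force $\theta$ to be small).}
Suppose that $3Q$ contains at most $n=100\cdot3^d\log N$ training points. By a volume count, $\rho\ge chn^{-1/d}$ on at least half of $Q$. On that subset,
\[
 w\le u\le t^{-d/2}e^{-\rho^2/(4t)}\le t^{-d/2}e^{-c(\log N)^2}.
\]
Integrate $a_Q^2\le2w+2(\sqrt w-a_Q)^2$ over this subset and use \eqref{eq:poincare}. For large $N$, we obtain
\begin{equation}\label{eq:sparse}
 \theta\,u_0(Q)\le Ch^2\mathcal E(Q)+N^{-2}.
\end{equation}

\medskip
\noindent\textbf{Step 3 (Passage to the population).}
Write $p(A)=\int_Ap$. Call a tile $Q$ \emph{heavy} if $p(Q)\ge16\log N/N$, and \emph{remote} if $3Q$ contains no heavy tile. Let $U$ be the union of the remote tiles. With probability at least $1-C/N$, the following hold:
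\begin{enumerate}
\item[(a)] $p(Q)\le2u_0(Q)$ for every heavy tile;
\item[(b)] every other tile contains at most $100\log N$ training points;
\item[(c)] $p(U)\le2u_0(U)+16\log N/N$.
\end{enumerate}
Indeed, (a) and (c) follow from Chernoff's bound $\mathbb P(u_0(A)<p(A)/2)\le e^{-Np(A)/8}$, since there are at most $N$ heavy tiles. With $j=100\log N$, a given tile violates (b) with probability at most $(eNp(Q)/j)^j\le Np(Q)2^{1-j}$, and these bounds can be summed.

The integral to be estimated is $\int Fp$, where $F=G_t*(\dv b)_-\le\theta d/(2t)$. The event on which (a), (b), or (c) fails contributes at most $C/(Nt)$ to its expectation. Assume now that all three hold.

Let $Q'$ be a tile that is not remote, and let $Q$ be a tile of largest $p$-mass in $3Q'$. Then $Q$ is heavy, $p(Q')\le2u_0(Q)$, and $B_h(y)\subset5Q$ for $y\in Q'$. Thus $F\le t^{-d/2}\int_{5Q}(\dv b)_-+1/(Nt)$ on $Q'$, and \eqref{eq:dense} gives
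\[
 \int_{Q'}Fp\le C\ell^{d+2}\mathcal E(Q)+\frac{p(Q')}{Nt}.
\]
Each $Q$ is selected at most $3^d$ times. By \eqref{eq:sumE}, the complement of $U$ contributes at most $C\ell^{d+2}\kappa+1/(Nt)$.

By (b), estimate \eqref{eq:sparse} applies to every remote tile, and at most $N$ of these contain a training point. Using (c) and \eqref{eq:sumE},
\[
 \int_UFp\le\frac d{2t}\,\theta\,p(U)\le\frac Ct\Big(h^2\kappa+\frac{\log N}N\Big)=C\ell^2\kappa+C\frac{\log N}{Nt}.
\]
Adding the two contributions completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
Constants now depend on $d,\beta,L,M,\epsilon$. The distance between probability densities is at most $2$, so we may assume that $N$ is large. The limit $v_0^*$ exists by Theorem~\ref{thm:dichotomy}.

Put $K(t)=\int_0^t\kappa=2Lt^{\beta/2}/\beta$. From $\Delta p_t=p_t(\dv\bar s+|\bar s|^2)$, $\int\Delta p_t=0$, and \eqref{eq:class}, we get
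\begin{equation}\label{eq:pop}
 I(p_t)\le\kappa(t),\qquad\|\Delta p_t\|_{L^1}\le2\kappa(t),\qquad\|p_t-p_{t'}\|_{L^1}\le2K(t)\quad(0\le t'\le t),
\end{equation}
where $p_0=p$. For $t\le1$, the moment of order $6d$ of $p_t$ is bounded. Splitting at $|x|=\delta^{-1/(7d)}$ gives
\begin{equation}\label{eq:tail}
 \int\min\{p_t,\delta\}\le C\delta^{6/7},\qquad\delta>0 .
\end{equation}
The sampling noise at time $t$ is measured by $\eta(t)=(Nt^{d/2})^{-1/2}$.

\begin{lem}[Fluctuations]\label{lem:noise}
If $N\ge4$, $t\le1$, and $\eta=\eta(t)\le1$, then
\[
 \E\|u(t)-p_t\|_{L^1}\le C\eta,\qquad
 \E\|s-\bar s\|_u^2\le C\frac{\eta^{5/3}}t,\qquad
 \E\int|\dv(s-\bar s)|\,u\le C\frac\eta t .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

We use the scales
\[
 \omega=N^{-\frac\beta{2\beta+d}},\qquad\tau=N^{-\frac2{2\beta+d}},\qquad\sigma=\tau\omega^{1/d},\qquad\delta=\omega^{7/6}.
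\]
They satisfy
\begin{equation}\label{eq:scales}
 \eta(\tau)=\tau^{\beta/2}=\omega,\qquad N\sigma^{d/2}\delta=\omega^{-1/3},\qquad
 \sigma\kappa(\sigma)\le K(\sigma)\le C\omega^{1+\beta/(2d)}.
\end{equation}
We apply \eqref{eq:L1} with three comparison functions. Above $\tau$, we use the empirical heat flow. Between $\sigma$ and $\tau$, we use a truncation of the population heat flow. Below $\sigma$, we freeze that truncation. In each case we use that an integrable function $f$ of mean zero satisfies $\|f\|_{L^1}=2\int f_-$.

\medskip
\noindent\textbf{Step 1 (From $T$ to $\tau$).}
We have $\mathcal Pu=(1+\epsilon)\dv(u(s-b))$. This vanishes for $t\ge1$, where $\kappa(t)\ge d/(2t)$. For $\tau\le t\le1$, set
\[
 V=(D_t(s)-\kappa)_+,\qquad\bar V=(D_t(\bar s)-\kappa)_+ .
\]
By \eqref{eq:contact}, $\dv b$ equals $\dv s$ times a factor in $[0,1]$. Hence $\int(\dv(s-b))_-\,u=D_t(s)-D_t(b)=V$, and
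\begin{equation}\label{eq:defect}
 \|\dv(u(s-b))\|_{L^1}\le2V+2\|s\|_u\|s-b\|_u .
\end{equation}
The variable $D_t(\bar s)$ is an average of $N$ independent variables with values in $[0,d/(2t)]$, by the Li--Yau inequality for $p_t$. Its mean is at most $\kappa$, by \eqref{eq:class}. Therefore $\E\bar V\le C/(t\sqrt N)\le C\eta/t$. Lemma~\ref{lem:noise} then gives $\E V\le C\eta/t$.

With $\alpha=\kappa/(\kappa+\bar V)$, the field $\alpha\bar s$ pays no penalty. By minimality,
\[
 \|s-b\|_u\le\|s-\alpha\bar s\|_u\le\|s-\bar s\|_u+(1-\alpha)\|s\|_u .
\]
Also, $\|s\|_u^2=-\int u\dv s\le\kappa+V$. Thus $\|s\|_u\|s-b\|_u\le\sqrt{\kappa+V}\,\|s-\bar s\|_u+\bar V+V$. Inserting this in \eqref{eq:defect} and using Lemma~\ref{lem:noise}, we obtain
\[
 \E\int_\tau^T\|\mathcal Pu\|_{L^1}\,dt\le C\int_\tau^1\big(\eta(t)+t^{\beta/4}\eta(t)^{5/6}\big)\frac{dt}t .
\]
The first term contributes $C\omega$. The second is monotone in $t$, and contributes at most $C(\omega^{4/3}+N^{-5/12})\log N$. This is at most $C\omega$, because $\beta/(2\beta+d)\le2/5<5/12$. Since $\|u(T)-p_T\|_{L^1}\le\|u(1)-p_1\|_{L^1}$, estimate \eqref{eq:L1} yields
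\begin{equation}\label{eq:stage1}
 \E\|v(\tau)-p_\tau\|_{L^1}\le\|v_T-p_T\|_{L^1}+C\omega .
\end{equation}

\medskip
\noindent\textbf{Step 2 (Truncation and a good event).}
Let $\Phi(z)=(z-\delta)_+^2/z$. This function is convex and $C^{1,1}$, with
\[
 0\le\Phi'\le1,\qquad0\le z-\Phi(z)\le2\min\{z,\delta\},\qquad z\,\Phi'(z)^2\le4\Phi(z).
\]
For $\sigma\le t\le\tau$, put $g_t=\Phi(p_t)$. The moment bound gives $p_t(x)\le t^{-d/2}(C|x|^{-6d}+e^{-|x|^2/(16t)})$, so $g_t$ is supported in a ball of radius $N^C$. Convexity gives $\Delta g_t\ge-(\Delta p_t)_-$. By \eqref{eq:pop} and \eqref{eq:tail},
\begin{equation}\label{eq:g}
 \|g_t-p_t\|_{L^1}\le C\omega,\qquad\|\partial_tg_t\|_{L^1}+\|\Delta g_t\|_{L^1}\le4\kappa(t),\qquad I(g_t)\le4\kappa(t).
\end{equation}
Moreover, for any of these functions $g$ and at any time,
\begin{equation}\label{eq:divgb}
 \|\dv(gb)\|_{L^1}\le2\int g\,(\dv b)_-+2\int|b|\,|\nabla g| .
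\end{equation}

Set $r=2\sqrt\sigma\log N$ and $\Lambda=N^{C_0}$. We take $C_0$ so large that $\Lambda\ge1/\sigma$, $\operatorname{supp}g_t\subset B_\Lambda$, and $g_t+|\nabla g_t|\le\Lambda$. Let $\mathcal G$ be the event that \eqref{eq:Lambda} holds and $\rho\le r$ on $\operatorname{supp}g_\sigma$. We claim that $\mathbb P(\mathcal G^c)\le C/N$ for large $C_0$.

For $a\le1$, \eqref{eq:pop} gives $p(B_a(x))\le2K(a)+p_a(B_a(x))\le C(a^{\beta/2}+a^{d/2})$. With the moment bound and a union bound, this settles \eqref{eq:Lambda}. Next, if $p_\sigma(x)\ge\delta$, then
\[
 p(B_{r/2}(x))\ge\delta\sigma^{d/2}-e^{-(\log N)^2/4}\ge\tfrac12\delta\sigma^{d/2}.
\]
By \eqref{eq:scales}, this ball contains no training point with probability at most $\exp(-\omega^{-1/3}/2)$. A union bound over an $(r/2)$-net of $\operatorname{supp}g_\sigma$ with at most $N^C$ points proves the claim.

\medskip
\noindent\textbf{Step 3 (From $\tau$ to $\sigma$).}
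Apply \eqref{eq:divgb} to $g_t$. On $\{u\ge p_t/2\}$, the two integrals are at most
\[
 2D_t(b)\le2\kappa\qquad\text{and}\qquad\|b\|_u\sqrt{2I(p_t)}\le\sqrt2\,\kappa,
\]
by \eqref{eq:energy} and \eqref{eq:pop}. For $x\in\operatorname{supp}g_t$, Chernoff's bound and $G_t\le t^{-d/2}$ give
\[
 \mathbb P\big(u(x,t)<p_t(x)/2\big)\le e^{-Nt^{d/2}\delta/8}\le\exp(-\omega^{-1/3}/8).
\]
On $\mathcal G$, both integrands and the volume of $\operatorname{supp}g_t$ are at most $N^C$, by \eqref{eq:growth}. The expected contribution of $\{u<p_t/2\}$ is therefore at most $1$. With \eqref{eq:g}, we conclude that
\begin{equation}\label{eq:stage2}
 \E\Big[\mathbf 1_{\mathcal G}\int_\sigma^\tau\|\mathcal Pg_t\|_{L^1}\,dt\Big]\le CK(\tau)\le C\omega .
\end{equation}

\medskip
\noindent\textbf{Step 4 (A logarithmic energy estimate).}
Below $\sigma$, we use the fixed function $g=g_\sigma$. It is no longer dominated by $u(t)$, so the loss gives no direct control of
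\[
 E(t)=\int g\,(\dv b)_-\qquad\text{or}\qquad P(t)=\int|b|\,|\nabla g| .
\]
Since $g\le p_\sigma$ and $(\dv b)_-\le d/(2t)$, Proposition~\ref{prop:transfer} and \eqref{eq:pop} give
\begin{equation}\label{eq:E}
 \E[E(t)]\le C(\log N)^{2d+4}\kappa(t)+\frac Ct\Big(K(\sigma)+\frac{\log N}N\Big),\qquad t\le\sigma .
\end{equation}
To estimate $P$, we work on $\mathcal G$. By \eqref{eq:theta} and $L\ge d/2$, we have $\theta\ge t$. Hence, on $\operatorname{supp}g$,
\[
 e^{-H}\le(4\pi t)^{d/2}w\le1,\qquad H=H(t)=\frac{r^2}{4t}+\log\frac Nt .
\]
The function $\zeta=H+\log((4\pi t)^{d/2}w)$ takes values in $[0,H]$ there, and $b\cdot\nabla\zeta=|b|^2/q\ge|b|^2$. Therefore
\[
 \int g|b|^2\le\int g\,b\cdot\nabla\zeta=-\int\zeta\,g\dv b-\int\zeta\,b\cdot\nabla g\le H(E+P).
\]
By Cauchy--Schwarz, $P^2\le I(g)H(E+P)$, and consequently
\begin{equation}\label{eq:log}
 P(t)\le E(t)+I(g)\,H(t).
\end{equation}
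The exponentially small weight of the loss thus enters only through its logarithm.

\medskip
\noindent\textbf{Step 5 (From $\sigma$ to $0$).}
Let $t_*=\Lambda^{-2d-10}$. Then $t_*<\min\{\sigma,c_d\Lambda^{-4}\}$ and $\log(1/t_*)\le C\log N$. We have $I(g)\le4\kappa(\sigma)$ and $\int_{t_*}^\sigma H\le C\sigma(\log N)^3$. By \eqref{eq:E}, \eqref{eq:log}, and \eqref{eq:scales},
\[
 \E\Big[\mathbf 1_{\mathcal G}\int_{t_*}^\sigma(E+P)\,dt\Big]\le C(\log N)^{2d+4}\big(K(\sigma)+N^{-1}\big)\le C\omega .
\]
For $t\le t_*$, Theorem~\ref{thm:LY} applies on $\mathcal G$. It gives $E\le k\le4\kappa+1$ and
\[
 P\le k\,r\sqrt{I(g)}+C\Lambda^{d+4}t^{-1/2}.
\]
Here $r^2I(g)\le16\sigma\kappa(\sigma)(\log N)^2\le1$. Hence $\int_0^{t_*}(E+P)\,dt\le CK(\sigma)+C/\Lambda\le C\omega$. Together with \eqref{eq:g} and \eqref{eq:divgb}, these estimates show that
\begin{equation}\label{eq:stage3}
 \E\Big[\mathbf 1_{\mathcal G}\int_0^\sigma\|\mathcal Pg\|_{L^1}\,dt\Big]\le C\omega .
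\end{equation}

Finally, $v(t)\to v_0^*$ narrowly, and the total variation norm is lower semicontinuous. By \eqref{eq:L1},
\[
 \|v_0^*-g_\sigma\|_{L^1}\le\|v(\tau)-g_\tau\|_{L^1}+\int_\sigma^\tau\|\mathcal Pg_t\|_{L^1}\,dt+\int_0^\sigma\|\mathcal Pg\|_{L^1}\,dt .
\]
Both $\|g_\tau-p_\tau\|_{L^1}$ and $\|g_\sigma-p\|_{L^1}$ are at most $C\omega$. Combining \eqref{eq:stage1}, \eqref{eq:stage2}, and \eqref{eq:stage3} with $\mathbb P(\mathcal G^c)\le C/N$ proves \eqref{eq:main}.\qed

\section{Conclusions and perspectives}\label{sec:conclusion}

One scalar quantity per noise level, the mean compression of the learned field, decides whether an otherwise unrestricted diffusion model copies its data. A power-law budget for this quantity gives the optimal statistical rate with no calibration against the sample size. By \eqref{eq:voronoi}, the penalized score still points to the nearest training example at the end of generation. The budget limits how far that attraction can compress the law.

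Several questions are not settled here. Our theorems concern the exact minimizer and continuous time. An approximate minimizer, such as a trained network, need not satisfy \eqref{eq:obstacle} away from the data, and would require a separate argument. The budget must be compatible with the smoothness of the population, and we prove no adaptivity and no faster rate for $\beta>2$. Finally, an integrable budget produces a density, so populations on lower-dimensional sets call for a penalty that distinguishes normal from tangential compression.

\appendix

\section{Stability of the generative equation}\label{app:stability}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
The noise in \eqref{eq:sde} is additive. For each Brownian path, the map $X_T\mapsto X_t$ is therefore a locally bi-Lipschitz homeomorphism of $\R^d$. By Liouville's formula and Theorem~\ref{thm:LY}(i), its Jacobian is at least $\exp(-(1+\epsilon)\int_t^Tk)$ almost everywhere. Changing variables and averaging over the path gives \eqref{eq:Linfty}, as well as $v\in C((0,T];L^1)$.

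The difference $z=v-g$ solves $\mathcal Pz=-\mathcal Pg$. It satisfies Kato's inequality
\[
 -\partial_t|z|\le\epsilon\Delta|z|-(1+\epsilon)\dv(b|z|)+|\mathcal Pg|
\]
in distributions. For $\epsilon>0$, this follows from the chain rule and interior parabolic regularity, since $b$ and $\dv b$ are locally bounded. For $\epsilon=0$, it follows from the representation along characteristics. Test the inequality with $\chi(x/n)$, where $\chi\in C_c^\infty$ is nonnegative and equals one on $B_1$. Since $b$ has linear growth, the terms containing derivatives of $\chi$ are at most $C\int_{t_1}^{t_2}\int_{|x|\ge n}|z|$. Letting $n\to\infty$ gives \eqref{eq:L1}.
\end{proof}

\section{Fluctuations of the empirical heat flow}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix $x$, and set
\[
 \Gamma_i=G_t(x-y_i),\qquad\xi_i=\frac{y_i-x}{2t}-\bar s(x,t),\qquad\Theta_j(x)=\frac{\E[\Gamma_1|\xi_1|^j]}{p_t(x)} .
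\]
Then $\E\Gamma_1=p_t$ and $\E[\Gamma_1\xi_1]=0$. The population version of \eqref{eq:score} reads $\Theta_2=\dv\bar s+d/(2t)$. Jensen's inequality and Gaussian moments give
\begin{equation}\label{eq:Theta}
 \int p_t\,\Theta_j^n\le\int p_t\,\Theta_{jn}\le C_{j,n}\,t^{-jn/2},\qquad j,n\ge1 .
\end{equation}
Define the centered averages
\[
 A=\frac1N\sum_i\Gamma_i\xi_i,\qquad B=\frac1N\sum_i\Gamma_i\big(|\xi_i|^2-\Theta_2\big).
\]
By \eqref{eq:score},
\begin{equation}\label{eq:AB}
 u\,|s-\bar s|^2=\frac{|A|^2}u,\qquad u\dv(s-\bar s)=B-\frac{|A|^2}u .
\end{equation}
Since $\Gamma_i\le t^{-d/2}$, independence gives
\[
 \operatorname{Var}u\le\eta^2p_t,\qquad\E|A|^2\le\eta^2p_t\Theta_2,\qquad\E B^2\le\eta^2p_t\Theta_4 .
\]
The moment bound and H\"older's inequality imply $\int(p_t^{1/2}+p_t^{1/3})\le C$. Thus $\E\|u-p_t\|_{L^1}\le C\eta$, and
\[
 \E\|B\|_{L^1}\le\eta\Big(\int p_t\Theta_4^2\Big)^{1/4}\Big(\int p_t^{1/3}\Big)^{3/4}\le C\frac\eta t .
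\]

It remains to estimate $\E[|A|^2/u]$. The event $\{u\ge p_t/2\}$ contributes at most $2\eta^2\Theta_2$. On its complement, we use $|A|^2/u\le N^{-1}\sum_i\Gamma_i|\xi_i|^2$. That complement is contained in $\{u-\Gamma_i/N<p_t/2\}$. This last event is independent of $y_i$, and has probability at most $16\eta^2/p_t$ by Chebyshev's inequality, since $N\ge4$. The complement therefore contributes at most $16\eta^2\Theta_2$. The same pointwise bound also gives $\E[|A|^2/u]\le p_t\Theta_2$. By H\"older's inequality, \eqref{eq:tail}, and \eqref{eq:Theta},
\[
 \E\int\frac{|A|^2}u\le18\int\Theta_2\min\{p_t,\eta^2\}
 \le18\Big(\int p_t\Theta_2^{36}\Big)^{\frac1{36}}\Big(\int\min\{p_t,\eta^2\}\Big)^{\frac{35}{36}}\le C\frac{\eta^{5/3}}t .
\]
The remaining assertions follow from \eqref{eq:AB}.
\end{proof}

\section{Besov densities respect the budget}\label{app:besov}

\begin{proof}[Proof of Proposition~\ref{prop:besov}]
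Since $p_t\dv\bar s=\Delta p_t-|\nabla p_t|^2/p_t$, the left-hand side of \eqref{eq:class} is at most $\|\Delta p_t\|_{L^1}+I(p_t)$. Neither term increases under convolution, which proves (ii).

For (i), the kernel $\Delta G_t$ is even and has mean zero, so
\[
 \|\Delta p_t\|_{L^1}\le\frac A2\int|h|^\beta|\Delta G_t(h)|\,dh\le CAt^{\beta/2-1}.
\]
By the semigroup property, $\|\nabla^j\Delta p_t\|_{L^1}\le C_jAt^{(\beta-j)/2-1}$. Define
\[
 S(x)=\sup_{r\ge t}\big(|\Delta p_r(x)|+\sqrt r\,|\nabla\Delta p_r(x)|\big).
\]
The functions $\Delta p_r$ and $\sqrt r\,\nabla\Delta p_r$ vanish as $r\to\infty$, and their $r$-derivatives have $L^1$ norm at most $CAr^{\beta/2-2}$. As $\beta<2$, integration over $r\ge t$ gives $\|S\|_{L^1}\le CAt^{\beta/2-1}$.

For any $r>0$, we have $|\nabla G_r|\le Cr^{-1/2}G_{2r}$. Since $p_t\ge0$,
\[
 |\nabla p_t|\le|\nabla p_{t+r}|+\int_t^{t+r}|\nabla\Delta p_{r'}|\,dr'
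 \le Cr^{-1/2}p_{t+2r}+2\sqrt r\,S\le C\big(r^{-1/2}p_t+\sqrt r\,S\big).
\]
Optimizing in $r$ at each point gives $|\nabla p_t|^2\le Cp_tS$. Hence $I(p_t)\le CAt^{\beta/2-1}$, as required.
\end{proof}

\end{document}
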